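# ITERATED CONVEX RELAXATION OF NONCONVEX FUNCTIONAL INEQUALITIES ON BOUNDED SETS WITH APPLICATIONS TO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p=\sup_t\sum_{i=1}^m f_{t,i}$, where the $f_{t,i}$ are possibly nonconvex functions, each bounded below, on a bounded closed convex set $C$. Convex duality certifies all affine minorants of $p$ only when biconjugation commutes with the sum and the supremum. We drop this condition and feed the inequalities already certified back into the relaxation. If $C$ is compact and the data are lower semicontinuous, every valid affine inequality then has a finite dual certificate, up to an arbitrarily small error. For data with total Lipschitz constant one on a subset of a normed space, the worst gap after $k$ rounds is, within a factor of four, the largest mean step of a $k$-step martingale in $C$. It is exactly $k^{-1/2}$ on the unit ball of a Hilbert space of dimension at least two. On the unit ball of a Banach space, the transfinite iteration is exact for all lower semicontinuous data if and only if the space has the Radon–Nikodým property. The optimal values of the finite rounds converge to $\inf p$ for all weakly lower semicontinuous data if and only if the space is reflexive, and for all equi-Lipschitz data if and only if it is superreflexive. For bounded mixed-integer linear data the gap is $O(1/k)$, and this order is attained.

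**Key words.** functional inequalities, biconjugate, nonconvex Farkas lemma, Lagrangian relaxation, scaled cuts, Radon–Nikodým property, superreflexivity

**AMS subject classifications.** Primary, 90C26, 90C46, 90C48; Secondary, 46B22, 49N15, 90C11

## 1. Introduction.

Given a perturbation function $F$ and a proper lower semicontinuous (lsc) convex function $h$, Dinh, López, and Volle [5] studied the inequality $F(0,\cdot)\ge h$. They proved that its transcription by nets of multipliers is correct for every $h$ exactly when $F^{**}(0,\cdot)=(F(0,\cdot))^{**}$. Their applications to sums and to cone-constrained systems concern inequalities of the form

$$(*)\qquad p:=\sup_{t\in T}\sum_{i=1}^m f_{t,i}\ \ge\ h,$$

and there the hypothesis says that $p^{**}$ coincides with the convex relaxation

$$\varphi_1:=\sup_{t\in T}\sum_{i=1}^m f_{t,i}^{**}.$$

This biconjugate condition replaces both convexity and constraint qualifications. It is, however, a zero duality gap assumption in itself, and it already fails for the sum of $|x|$ and $-|x|$ on $[-1,1]$. We ask what convex tools can prove when it fails.

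Once $\varphi\le p$ is known, every convex combination of $\sum_i f_{t,i}$ and $\varphi$ is again a minorant of $p$, and it can be relaxed term by term. Repeating this produces convex functions $\varphi_1\le\varphi_2\le\cdots\le p^{**}$. The condition of [5] says that the first one is exact. We determine when the hierarchy is exact in the limit and how fast it converges. In contrast with [5], the data are always assumed bounded below and defined on a bounded closed convex set $C$. Remark 1 shows that some such restriction is needed.

For compact $C$, Theorem 1 transcribes $(*)$ by finite certificates. Its necessary and sufficient condition involves only the lsc hulls of the $f_{t,i}$, so it holds for all lsc data. We also obtain a product formula for the biconjugate of a sum (Proposition 3).

For equi-Lipschitz data, Theorem 2 identifies the worst gap after $k$ rounds, within a factor of four, for every $C$ in every normed space. Theorem 3 gives faster rates for data that have a common convexifying term. On Hilbert balls of dimension at least two both upper bounds of order $k^{-1/2}$ and $k^{-1}$ are attained, and they do not depend on the dimension (Corollaries 2 and 3).

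Without compactness, exactness is a property of the space. Theorem 4 shows that four forms of it characterize the Radon–Nikodým property (RNP), finite dimension, reflexivity, and superreflexivity. The last section gives a Farkas lemma, an optimality condition, and a duality formula for lsc programs on compact sets (Corollary 4), and the worst-case order of convergence for bounded mixed-integer linear data (Theorem 5). All our rates count rounds of convexification, and we make no claim about the cost of a round.

The closest earlier work is that of van der Laan and Romeijnders [21]. For two-stage stochastic mixed-integer linear programs, where $T$ is a singleton, our operator is their *scaled cut closure*, and they proved that its iterates converge to the convex envelope. Convergent successive convexifications of compact subsets of $\mathbb R^n$ appear in [13] and [17], with iteration bounds in [12]. Estimating an iterated convexification by the variation of a martingale is an idea from repeated games [1], [15]. The counterexamples in section 5 adapt constructions of Huff and Morris [9] and of Cepedello Boiso [3], who characterized superreflexivity through approximation by differences of convex functions; see also [7]. To our knowledge, Theorem 1 in this generality, the sharp rates, and the characterizations in Theorem 4 are new.

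## 2. Notation and preliminary results.

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$, and $C\subset X$ is nonempty, bounded, closed, and convex. *Affine* means continuous and affine, and $\Gamma(X)$ is the set of proper lsc convex functions. We write $i_A$ for the indicator function of $A$ (zero on $A$ and $+\infty$ elsewhere), $\overline f$ for the lsc hull of $f$, and $f^*$, $f^{**}$ for its conjugate and biconjugate. We agree that $0\cdot(+\infty)=0$ and $(+\infty)-(+\infty)=+\infty$. The closed unit ball of a normed space is $B_X$. Random variables are defined on finite probability spaces, and martingales start from a constant.

Let $\mathcal F(C)$ be the set of functions $X\to\mathbb R\cup\{+\infty\}$ that are bounded below and equal to $+\infty$ outside $C$. Functions given on $C$ are extended by $+\infty$. For $f\in\mathcal F(C)$, the function $f^{**}$ belongs to $\mathcal F(C)$ and has the same infimum as $f$. It is the supremum of the affine minorants of $f$, and also the lsc hull of

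$$y\mapsto\inf\{\mathbb E f(Y):\ \mathbb EY=y\}.\tag{2.1}$$

A *decomposition* on $C$ is a family $f_{t,i}\in\mathcal F(C)$, where $t\in T\ne\emptyset$ and $1\le i\le m$. It defines $p$ and $\varphi_1$ as in the introduction. We call it *lsc* if all its members are lsc. In a normed space we call it *$L$-Lipschitz*, $L>0$, if $p$ is finite on $C$ and each $f_{t,i}$ is $L_i$-Lipschitz on $C$, where the $L_i$ do not depend on $t$ and $\sum_iL_i=L$.

Put $\Lambda:=\{(\lambda_0,\dots,\lambda_m)\in\mathbb R_+^{m+1}:\lambda_0>0,\ \lambda_0+\dots+\lambda_m=1\}$ and

$$\mathcal R\varphi:=\sup_{t\in T,\ \lambda\in\Lambda}\ \sum_{i=1}^m(\lambda_0f_{t,i}+\lambda_i\varphi)^{**},\qquad\varphi\in\mathcal F(C).\tag{2.2}$$

Define $\varphi_{\alpha+1}:=\mathcal R\varphi_\alpha$ for ordinals $\alpha\ge1$, and $\varphi_\alpha:=\sup_{1\le\beta<\alpha}\varphi_\beta$ for limit ordinals. The letter $k$ always denotes a finite index.

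**LEMMA 1.** *The functions $\varphi_\alpha$ are convex and lsc, are nondecreasing in $\alpha$, and do not exceed $p^{**}$. They eventually equal a fixed point $\varphi_\infty$ of $\mathcal R$. Shrinking $T$ or lowering the $f_{t,i}$ cannot increase any $\varphi_\alpha$.*

*Proof.* The function $\mathcal R\varphi$ is convex and lsc, and it is monotone in $\varphi$ and in the data. If $\varphi\le p$, each sum in (2.2) is at most $\lambda_0p+(1-\lambda_0)\varphi\le p$. If $\varphi$ is convex and lsc and $f_{t,i}\ge-M$ for all $i$, that sum is at least $(1-\lambda_0)\varphi-\lambda_0mM$. Letting $\lambda_0\to0$ gives $\mathcal R\varphi\ge\varphi$. The assertions follow by transfinite induction, and the sequence stabilizes for cardinality reasons. ∎

The next lemma shows how a gap can persist.

**LEMMA 2.** *Let $c=c_1+\dots+c_m$ with $c_i\in\mathbb R$, and let $(K_\alpha)_{\alpha\ge0}$ be a nonincreasing family of subsets of $X$ such that*

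$$(f_{t,i}+i_{K_\alpha})^{**}\le c_i\ \text{ on }K_{\alpha+1}\qquad\forall\,t,i,\alpha.$$

*Then $\varphi_\alpha\le c$ on $K_\alpha$ for every $\alpha\ge1$.*

*Proof.* The case $\alpha=1$ and the limit case are immediate. If the claim holds for $\alpha$, then $\lambda_0f_{t,i}+\lambda_i\varphi_\alpha\le\lambda_0(f_{t,i}+i_{K_\alpha})+\lambda_ic$. Take biconjugates and add over $i$. ∎

We shall use the following classical results.

**PROPOSITION 1.** *Let $X$ be a Banach space.*

(a) ([19], [2, section 6.6]) *If $X$ has the RNP and $\varphi\in\mathcal F(C)$ is proper and lsc, there are $x^*\in X^*$ of arbitrarily small norm such that $\varphi-x^*$ has a minimizer to which all its minimizing sequences converge.*

(b) ([4, Chapters III and V]) *If $X$ lacks the RNP, there are $\delta>0$ and a nonempty separable closed convex set $K\subset B_X$ such that every nonempty intersection of $K$ with an open half-space has diameter greater than $3\delta$.*

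(c) ([10], [11]) *If $X$ is not reflexive, there are sequences $(x_l)\subset B_X$ and $(x_j^*)\subset B_{X^*}$ with $\langle x_j^*,x_l\rangle=1/2$ for $j\le l$ and $\langle x_j^*,x_l\rangle=0$ for $j>l$. If $X$ is not superreflexive, there are such sequences of every finite length.*

(d) ([18]) *If $X$ is superreflexive, there are $s\in[2,\infty)$ and $c>0$ such that $\sum_{j=1}^k\mathbb E\|M_j-M_{j-1}\|^s\le c\,\mathbb E\|M_k\|^s$ for all $X$-valued martingales. For $X=L_q$ with $1<q<\infty$, one may take $s=\max\{2,q\}$.*

## 3. Functional inequalities on compact sets.

A *derivation* is a finite sequence of affine functions $a_j=\langle x_j^*,\cdot\rangle-r_j$, $1\le j\le N$, with the following property. For each $j$ there are $t\in T$, $\lambda\in\Lambda$, and $y_1^*,\dots,y_m^*\in X^*$ such that

$$\sum_{i=1}^my_i^*=x_j^*,\qquad\sum_{i=1}^m(\lambda_0f_{t,i}+\lambda_i\pi_j)^*(y_i^*)\le r_j,\qquad\text{where }\pi_j:=\max_{l<j}a_l.\tag{3.1}$$

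For $j=1$ we require $\lambda_0=1$, so that $\pi_1$ does not occur. Equivalently, $a_j$ is a sum of affine functions $b_i\le\lambda_0f_{t,i}+\lambda_i\pi_j$. An affine function is *derivable* if it occurs in a derivation. The concatenation of two derivations is again a derivation.

The certificates in [5] are nets of derivations of length one. Allowing any finite length replaces the biconjugates of the data by their lsc hulls.

**THEOREM 1.** *Let $C$ be compact, let $(f_{t,i})$ be any decomposition on $C$, and put $\widetilde p:=\sup_t\sum_i\overline{f_{t,i}}$. Then* (a) *and* (b) *below are equivalent, and both hold when the decomposition is lsc.*

(a) $\widetilde p^{\,**}=p^{**}$.

(b) *For every $h\in\Gamma(X)$,*

$$p\ge h\iff\left\{\begin{array}{l}\langle x^*,\cdot\rangle-h^*(x^*)-\varepsilon\ \textit{ is derivable}\\ \textit{for all }x^*\in\operatorname{dom}h^*\textit{ and all }\varepsilon>0.\end{array}\right\}$$

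Since $\varphi_1\le\widetilde p\le p$, the biconjugate condition $\varphi_1=p^{**}$ implies (a). A closure condition of this kind was used for convex functions in [8]. We prepare the proof with two results that will also serve in section 5.

**LEMMA 3.** *Assume that $C$ is compact or that $X$ is a Banach space with the RNP. Let $\varphi\in\mathcal F(C)\cap\Gamma(X)$, let $\gamma>0$, and let $\mathcal W$ be an open cover of $C$. Then there are $x^*\in X^*$, $\delta>0$, and $W\in\mathcal W$ such that $|x^*|\le\gamma$ on $C$ and*

$$\varphi-x^*\ge\inf(\varphi-x^*)+\delta\quad\text{on }C\setminus W.$$

*Proof.* In the RNP case, apply Proposition 1(a) and choose $W$ containing the minimizer.

In the compact case, let $z$ be an extreme point of $K:=\operatorname{argmin}\varphi$, and choose $W\ni z$. By Milman's converse of the Krein–Milman theorem, $z\notin\overline{\operatorname{co}}(K\setminus W)$. Hence some $y^*\in X^*$ satisfies

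$$\{x\in K:\langle y^*,x-z\rangle\ge0\}\subset W.$$

As $s\downarrow0$, the compact sets $Z_s:=\{x\in C:\varphi(x)-\varphi(z)\le s\langle y^*,x-z\rangle\}$ decrease to the set on the left. So, for small $s>0$, we have $Z_s\subset W$ and $|sy^*|\le\gamma$ on $C$. All minimizers of the lsc function $\varphi-sy^*$ lie in $Z_s$. Since $C\setminus W$ is compact, $x^*=sy^*$ works for some $\delta>0$. ∎

**PROPOSITION 2.** *Assume that $C$ is compact or that $X$ is a Banach space with the RNP, and let the decomposition be lsc. If $\varphi\in\mathcal F(C)$ is convex and lsc and $\mathcal R\varphi\le\varphi$, then $\varphi\ge p^{**}$.*

*Proof.* Otherwise there is an affine $a\le p$ with $\inf(\varphi-a)=-4\gamma<0$. For each $y\in C$, choose $t$ with $\sum_if_{t,i}(y)>a(y)-\gamma$. Then choose affine functions $c_1,\dots,c_m$ with sum $a-\gamma$ such that $c_i(y)<f_{t,i}(y)$ for all $i$. The open sets

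$$W_y:=\{x:\ f_{t,i}(x)>c_i(x)\ \ \forall i\}$$

cover $C$. Apply Lemma 3 to $\varphi-a$ and this cover. We obtain $x^*$, $\delta$, and one set $W=W_y$, whose $t$ and $c_i$ we now fix. The affine function $\ell:=a+x^*+\inf(\varphi-a-x^*)$ satisfies

$$\inf(\varphi-\ell)=0,\qquad\varphi-\ell\ge\delta\ \text{ on }C\setminus W,\qquad\ell\le a-2\gamma\ \text{ on }C.\tag{3.2}$$

Put $b_1:=c_1+\ell-a+2\gamma$ and $b_i:=c_i$ for $i\ge2$. Then $\sum_ib_i=\ell+\gamma$ and $f_{t,i}-b_i\ge0$ on $C\cap W$. Since $C$ is bounded, there is $M>0$ with $f_{t,i}-b_i\ge-M$ on $C$ for all $i$. Choose $\lambda\in\Lambda$ with $\lambda_i\delta=\lambda_0M$ for $i\ge1$. Considering $C\cap W$ and $C\setminus W$ separately, we get

$$\lambda_0f_{t,i}+\lambda_i\varphi\ge\lambda_0b_i+\lambda_i\ell.$$

The right-hand sides are affine, and their sum is $\ell+\lambda_0\gamma$. Thus $\varphi\ge\mathcal R\varphi\ge\ell+\lambda_0\gamma$, which contradicts (3.2). ∎

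*Proof of Theorem 1.* It is enough to show that, for affine $a$,

$$a\le\widetilde p\iff a-\varepsilon\text{ is derivable for every }\varepsilon>0.\tag{3.3}$$

Indeed, the right-hand side in (b) then means that $h\le\widetilde p$. So (b) says that $p$ and $\widetilde p$ have the same minorants in $\Gamma(X)$, which is (a).

Since $b_i-\lambda_i\pi_j$ is continuous, replacing each $f_{t,i}$ by its lsc hull does not change the derivations. We may therefore assume that the decomposition is lsc and $\widetilde p=p$. By induction, the $j$th member of a derivation satisfies $a_j\le\varphi_j\le p$. This proves "$\Leftarrow$" in (3.3).

For the converse, let $\mathcal A$ be the set of derivable functions. It is nonempty because the data are bounded below. Put $\varphi:=i_C+\sup\mathcal A$. We claim that, for $t\in T$, $\lambda\in\Lambda$, and affine $b_i$,

$$b_i\le\lambda_0f_{t,i}+\lambda_i\varphi\ \ \forall i\quad\Longrightarrow\quad\sum_ib_i-\varepsilon\in\mathcal A\ \ \forall\varepsilon>0.\tag{3.4}$$

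To see this, let $\pi$ range over the maxima of finitely many members of $\mathcal A$. The open sets

$$\{x:\ \lambda_0f_{t,i}(x)+\lambda_i\pi(x)>b_i(x)-\varepsilon/m\ \ \forall i\}$$

form an upward directed cover of $C$, so one of them contains $C$. Concatenate derivations of the functions that define the corresponding $\pi$, and append $\sum_ib_i-\varepsilon$. This proves (3.4).

Taking suprema in (3.4) gives $\mathcal R\varphi\le\varphi$. By Proposition 2, every affine $a\le p$ satisfies $a\le\varphi$. Fix $t$, and choose $M>0$ with $f_{t,i}\ge(a-M)/m$ for all $i$. Applying (3.4) to $b_i:=\lambda_0(a-M)/m+\lambda_ia$ gives $a-\lambda_0M-\varepsilon\in\mathcal A$. As $\lambda_0$ and $\varepsilon$ can be arbitrarily small, (3.3) follows. ∎

**COROLLARY 1.** *For an lsc decomposition on a compact set $C$, one has $\varphi_k\uparrow p^{**}$ and $\varphi_k^*\downarrow p^*$ pointwise. In particular, $\inf\varphi_k\uparrow\inf p$.*

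*Proof.* If $r>p^*(x^*)$, then $\langle x^*,\cdot\rangle-r$ is derivable by (3.3), and so it minorizes some $\varphi_k$. Combine this with Lemma 1. ∎

*Example 1.* Let $U$ be a locally convex space, and let $F:U\times X\to\mathbb R\cup\{+\infty\}$ satisfy $\operatorname{dom}F\subset U\times C$ and $\operatorname{dom}F^*\ne\emptyset$. Take $m=1$ and

$$T=\{u^*:F^*(u^*,0)<+\infty\},\qquad f_{u^*}(x)=\inf_u\{F(u,x)-\langle u^*,u\rangle\}.$$

Then $f_{u^*}^*=F^*(u^*,\cdot)$, and hence $\varphi_1=F^{**}(0,\cdot)$. A step of a derivation reads $(\lambda_0F+\lambda_1\pi_j)^*(\lambda_0u^*,x_j^*)\le r_j$. If $C$ is compact, (3.3) shows that derivations transcribe all the inequalities $F(0,\cdot)\ge h$ if and only if $\widetilde p^{\,**}=(F(0,\cdot))^{**}$.

*Remark 1.* Boundedness cannot simply be omitted. For the sum of $\sin x$ and $-\sin x$ on $\mathbb R$, formula (2.2) gives $\varphi_\alpha\equiv-2$ for every $\alpha$, whereas $p\equiv0$.

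For a sum of two functions there is also a formula of Lie–Trotter type, in which no weights have to be chosen.

**PROPOSITION 3** (biconjugate of the sum). *Let $C$ be compact, and let $f,g\in\mathcal F(C)$ be lsc. Put $h_0:=i_C$ and $h_{k+1}:=(f+(g+h_k)^{**})^{**}$. Then $h_k/k\to(f+g)^{**}$ pointwise.*

*Proof.* Induction gives $h_k\le k(f+g)$, and so $h_k/k\le(f+g)^{**}$.

Let $a$ be affine with $a<f+g$. On $C$, the upper semicontinuous function $a-g$ lies strictly below $f$. A partition of unity gives a continuous $d$ with $a-g<d<f$ on $C$, and by compactness these inequalities survive small uniform perturbations of $d$. By the lattice form of the Stone–Weierstrass theorem, we may take $d=\psi-\chi$, where $\psi$ and $\chi$ are finite maxima of affine functions and $\psi\le0$ on $C$.

We claim that $h_k\ge ka+\psi$. This is clear for $k=0$. If it holds for $k$, then $g+h_k\ge(k+1)a+\chi$, and the right-hand side is convex and continuous. Hence

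$$f+(g+h_k)^{**}\ge(k+1)a+\psi,$$

which gives the claim for $k+1$. Thus $\liminf_kh_k/k\ge a$, and we take the supremum over $a$. ∎

## 4. The size of the gap after $k$ rounds.

In this section $X$ is normed. Let $\Delta_k(C)$ be the supremum of $p^{**}(x)-\varphi_k(x)$ over all $x\in C$ and all $1$-Lipschitz decompositions on $C$. For $x\in C$, put

$$v_k(x):=\sup\Big\{\sum_{j=1}^k\mathbb E\|M_j-M_{j-1}\|:\ (M_j)\text{ is a martingale in }C,\ M_0=x\Big\},$$

and let $V_k(C):=\sup_Cv_k$. This is the *maximal variation* studied in [15] and [16].

**THEOREM 2.** *Every $L$-Lipschitz decomposition on $C$ satisfies*

$$0\le p^{**}-\varphi_k\le L\,\frac{V_k(C)}k\quad\text{on }C.\tag{4.1}$$

*Moreover, for every $k\ge1$,*

$$\frac{V_k(C)}{4k}\le\Delta_k(C)\le\frac{V_k(C)}k.\tag{4.2}$$

*Proof.* We begin with (4.1). Let $w_k\le V_k(C)$ be the upper semicontinuous hull of $v_k$ on $C$, so that $w_0=0$. Concatenating martingales gives

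$$\mathbb E\|Y-\mathbb EY\|+\mathbb Ev_{k-1}(Y)\le v_k(\mathbb EY)$$

for every $C$-valued $Y$. Approximate each value $y$ of $Y$ by points at which $v_{k-1}$ tends to $w_{k-1}(y)$. In the limit we obtain the same inequality with $w$ in place of $v$.

Fix $x\in C$, and put $g:=-\|\cdot-x\|-w_{k-1}$ on $C$. If $\mathbb EY=y\in C$, then $\mathbb Eg(Y)\ge-w_k(y)-\|y-x\|$. The right-hand side is lsc in $y$, so (2.1) yields

$$g^{**}(x)\ge-w_k(x).\tag{4.3}$$

Let $a\le p$ be affine. We prove by induction that $\varphi_k\ge a-Lw_k/k$ on $C$. Take $\lambda_0=1/k$ and $\lambda_i=(k-1)L_i/(kL)$. The Lipschitz property and the induction hypothesis give

$$\lambda_0f_{t,i}+\lambda_i\varphi_{k-1}\ \ge\ \frac1kf_{t,i}(x)+\lambda_ia+\frac{L_i}k\,g.$$

For $k=1$ the terms containing $\lambda_i$ are absent, and no hypothesis is needed. Take biconjugates at $x$, use (4.3), add over $i$, and take the supremum over $t$. We get

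$$\varphi_k(x)\ge\frac1kp(x)+\frac{k-1}ka(x)-\frac Lkw_k(x)\ge a(x)-\frac Lkw_k(x).$$

This completes the induction, and the supremum over $a$ gives (4.1).

For the lower bound in (4.2), take $m=1$, $T=C$, and $f_t=-\|\cdot-t\|$ on $C$. Then $p=0$ on $C$, and $G_k:=-\varphi_k\ge0$ there. We prove by induction on $k$ that

$$2(N+k)\,G_k\ge v_N\ \text{ on }C\qquad\forall N\ge0.\tag{4.4}$$

Let $M_0=x,M_1,\dots,M_N$ be a martingale in $C$. Put $d_j:=\mathbb E\|M_j-M_{j-1}\|$ and $s:=N+k$. Fix $t\in C$ and $\tau=\lambda_0\in(0,1]$; when $k=1$ we take $\tau=1$ and omit the terms containing $1-\tau$. We advance the martingale by a number of steps proportional to $\tau$, namely $n:=\min\{N,\lfloor\tau s\rfloor\}$. By (2.1),

$$-(\tau f_t+(1-\tau)\varphi_{k-1})^{**}(x)\ge\tau\,\mathbb E\|M_n-t\|+(1-\tau)\,\mathbb EG_{k-1}(M_n).\tag{4.5}$$

The sequence $\mathbb E\|M_j-t\|$ is nondecreasing, so $d_j\le2\mathbb E\|M_n-t\|$ for $j\le n$. Therefore

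$$2s\tau\,\mathbb E\|M_n-t\|\ge\sum_{j\le n}d_j.$$

If $n<N$, then $k\ge2$ and $(1-\tau)s>(N-n)+(k-1)$. In that case the induction hypothesis gives

$$2s(1-\tau)\,\mathbb EG_{k-1}(M_n)\ge\mathbb Ev_{N-n}(M_n)\ge\sum_{j>n}d_j.$$

In all cases, $2s$ times the left-hand side of (4.5) is at least $\sum_{j\le N}d_j$. Take the infimum over $t$ and $\tau$, and then the supremum over martingales. This proves (4.4), and the choice $N=k$ gives (4.2). ∎

Below, $\asymp$ means equality up to positive factors that depend neither on $k$ nor on $n$.

**COROLLARY 2.** (a) *If $X$ is a Hilbert space with $\dim X\ge2$, then $\Delta_k(B_X)=k^{-1/2}$.*

(b) *If $X$ is an infinite-dimensional $L_q$ space, $1<q<\infty$, then $\Delta_k(B_X)\asymp k^{-1/\max\{2,q\}}$.*

(c) *For the unit ball of $\ell_\infty^n$, one has $\Delta_k\asymp\min\{1,\sqrt{n/k}\}$.*

(d) *For the probability simplex in $\ell_1^n$, $n\ge2$, one has $\Delta_k\asymp\min\{1,\sqrt{(\log n)/k}\}$.*

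*Proof.* (a) Martingale increments are orthogonal, so the Cauchy–Schwarz inequality gives $V_k(B_X)\le\sqrt k$. For the converse, take $f_t=-\|\cdot-t\|$ with $t\in B_X$. Let $K_j=\sqrt{1-j/k}\,B_X$ for $0\le j\le k$, and let the later sets be empty. Given $x\in K_{j+1}$, choose $d\perp x$ with $\|d\|=k^{-1/2}$. Then $x\pm d\in K_j$ and

$$\tfrac12f_t(x+d)+\tfrac12f_t(x-d)\le-\|d\|.$$

Lemma 2 yields $\varphi_k(0)\le-k^{-1/2}$, while $p^{**}(0)=0$.

For the other parts it suffices, by (4.2), to estimate $V_k$. We use the fact that $V_k([-1,1])\asymp\sqrt k$ [15].

(b) The upper bound follows from Proposition 1(d) and Hölder's inequality. For the lower bound, use a segment if $q\le2$. If $q>2$, use the partial sums of $k^{-1/q}\sum_{j\le k}\pm e_j$, with independent fair signs and disjointly supported unit vectors $e_j$.

(c) Comparison with the Euclidean norm gives $V_k\le\min\{2k,\sqrt{kn}\}$. Conversely, if $k\le n$, move one new coordinate by $\pm1$ at each step. If $k>n$, spend $\lfloor k/n\rfloor$ steps on each coordinate in turn.

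(d) Neyman [16] proved that $V_k\le\sqrt{2k\log n}$ and that this order is attained when $n\le2^k$. For larger $n$, use $V_k\le2k$ and a face with $2^k$ vertices. ∎

*Remark 2.* The lower bound in (4.2) uses the index set $T=C$. We do not know whether sums of two functions give the same order for every $C$. They do suffice for the qualitative results of section 5.

The rate improves when a single function convexifies all the data.

**THEOREM 3.** *Let $\psi:C\to(-\infty,0]$ be bounded. Assume that every $f_{t,i}+\rho_i\psi$ is convex and lsc, where $\rho_i\ge0$ and $\rho:=\sum_i\rho_i>0$.*

(a) *One has $\varphi_k\ge p^{**}+\rho\psi/k$ on $C$.*

(b) *If $a$ is affine, $\mu>0$, and $a+\mu\psi\le p$ on $C$, then there is $e\ge0$ such that*

$$\varphi_k\ge a+\mu\psi-e\Big(\frac\rho{\rho+\mu}\Big)^{k-1}\quad\text{on }C\qquad\forall k\ge1.$$

*Proof.* Suppose that $\varphi\ge b+\nu\psi$ on $C$, with $b$ affine and $\nu>0$. Take $\lambda_0=\nu/(\rho+\nu)$ and $\lambda_i=\rho_i/(\rho+\nu)$. Then $\lambda_0f_{t,i}+\lambda_i\varphi$ majorizes the lsc convex function $\lambda_0(f_{t,i}+\rho_i\psi)+\lambda_ib$. Hence

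$$\mathcal R\varphi\ge\frac{\nu(p+\rho\psi)+\rho b}{\rho+\nu}\quad\text{on }C.\tag{4.6}$$

(a) Let $a\le p$ be affine. Since $\psi\le0$, we have $\varphi_1\ge p+\rho\psi\ge a+\rho\psi$. If $\varphi_k\ge a+\rho\psi/k$, then (4.6) with $b=a$ and $\nu=\rho/k$ gives $\varphi_{k+1}\ge a+\rho\psi/(k+1)$. Now take the supremum over $a$.

(b) By boundedness, the inequality holds for $k=1$ with some $e\ge0$. If $\varphi_k\ge a-e_k+\mu\psi$, then (4.6) with $b=a-e_k$ and $\nu=\mu$ gives the same inequality for $\varphi_{k+1}$, with $e_{k+1}=\rho e_k/(\rho+\mu)$. ∎

**COROLLARY 3.** *Let $X$ be a Hilbert space and $C\subset RB_X$. Assume that every $f_{t,i}+\frac{\rho_i}2\|\cdot\|^2$ is convex and lsc, where $\rho_i\ge0$ and $\rho=\sum_i\rho_i>0$. Then*

$$\varphi_k\ge p^{**}-\frac{\rho R^2}{2k}.$$

*The constant is optimal when $C=RB_X$ and $\dim X\ge2$. If, in addition, $p\ge p(\bar x)+\frac\mu2\|\cdot-\bar x\|^2$ for some $\bar x\in\operatorname{dom}p$ and $\mu>0$, then $\inf p-\inf\varphi_k=O\big((\rho/(\rho+\mu))^k\big)$.*

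*Proof.* Apply Theorem 3(a) with $\psi=\frac12(\|\cdot\|^2-R^2)$, and Theorem 3(b) with $\psi=\frac12\|\cdot-\bar x\|^2-2R^2$ and $a$ constant. For optimality, repeat the proof of Corollary 2(a) on $RB_X$ with $f_t=-\frac\rho2\|\cdot-t\|^2$ and $\|d\|=R/\sqrt k$. ∎

For $k=1$, this is the quadratic underestimation argument of [14].

## 5. Functional inequalities in Banach spaces.

We say that *the gap closes* if $\inf\varphi_k\to\inf p$ as $k\to\infty$.

**THEOREM 4.** *Let $X$ be a Banach space, and consider decompositions on $B_X$.*

(a) *$X$ has the RNP if and only if $\varphi_\infty=p^{**}$ for every lsc decomposition.*

(b) *$X$ is finite-dimensional if and only if the gap closes for every lsc decomposition. If $\dim X=\infty$, then for each countable ordinal $\alpha\ge1$ some lsc decomposition has $\inf\varphi_\alpha<\inf p$.*

(c) *$X$ is reflexive if and only if the gap closes for every weakly lsc decomposition.*

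(d) *$X$ is superreflexive if and only if the gap closes for every Lipschitz decomposition.*

*The "only if" parts hold on every $C$. All the counterexamples can be taken to be sums of two functions that are bounded on $B_X$, and Lipschitz in cases* (a) *and* (d).

*Proof.* We first prove the "only if" parts. Part (a) follows from Lemma 1 and Proposition 2. Parts (b) and (c) follow from Corollary 1 in the weak topology, which leaves conjugates unchanged. In (d), Proposition 1(d) gives $V_k(C)=O(k^{1-1/s})$, so (4.1) even yields uniform convergence.

*A common construction.* For $A,B\subset X$, define closed convex sets $K_\alpha=K_\alpha(A,B)$ by

$$K_0:=X,\qquad K_{\alpha+1}:=\overline{\operatorname{co}}(A\cap K_\alpha)\cap\overline{\operatorname{co}}(B\cap K_\alpha),$$

taking intersections at limit ordinals. These sets decrease with $\alpha$. They are symmetric and monotone in $(A,B)$, and the construction commutes with translations and dilations.

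Suppose that $A,B\subset B_X$ and that $f,g:B_X\to[-1,0]$ satisfy

$$f=-1\text{ on }A,\qquad g=-1\text{ on }B,\qquad\max\{f,g\}=0\text{ on }B_X.\tag{5.1}$$

For the decomposition $p=f+g$ we have $p\ge-1$, whereas Lemma 2 gives

$$\varphi_\alpha\le-2\quad\text{on }K_\alpha(A,B).$$

If $A$ and $B$ are disjoint and closed (respectively, weakly closed), let $f$ vanish off $A$ and $g$ vanish off $B$. These functions are lsc (respectively, weakly lsc). If $\operatorname{dist}(A,B)\ge\delta>0$, use instead the Lipschitz function $f=\min\{0,2\delta^{-1}\operatorname{dist}(\cdot,A)-1\}$, and define $g$ likewise from $B$. It remains to find suitable pairs with $K_\alpha(A,B)\ne\emptyset$.

*Case* (a). Suppose that $X$ lacks the RNP, and take $K$ and $\delta$ from Proposition 1(b). We claim that if $K=\overline{\operatorname{co}}\,E$ and $D$ is a closed ball of radius $\delta$, then $K':=\overline{\operatorname{co}}(E\setminus D)$ equals $K$.

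The set $K'$ is nonempty because $\operatorname{diam}K>3\delta$. If $K'\ne K$, choose $x^*$ with $\beta:=\sup_Kx^*-\sup_{K'}x^*>0$. The points $(1-\theta)y+\theta z$ with $y\in K\cap D$, $z\in K'$, and $\theta\in[0,1]$ are dense in $K$. Those at which $x^*>\sup_Kx^*-\eta\beta$ have $\theta<\eta$, and so they lie within $2\eta$ of $D$. Thus an open half-space cuts from $K$ a nonempty set of diameter at most $2\delta+4\eta$. For small $\eta>0$ this is impossible, and the claim follows.

Applying the claim repeatedly, we can remove finitely many balls of radius $\delta$ from $K$ without changing its closed convex hull. Let $(z_j)$ be dense in $K$. Choose successively finite sets $E_n\subset K$, at distance at least $\delta$ from $E_1\cup\dots\cup E_{n-1}$, such that $\operatorname{dist}(z_j,\operatorname{co}E_n)<1/n$ for $j\le n$. Put $A=\bigcup_nE_{2n}$ and $B=\bigcup_nE_{2n-1}$. Then $\operatorname{dist}(A,B)\ge\delta$ and $\overline{\operatorname{co}}\,A=\overline{\operatorname{co}}\,B=K$. Hence $K_\alpha=K$ for all $\alpha\ge1$.

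*Case* (b). Suppose that $\dim X=\infty$. By Riesz's lemma there are unit vectors $e_n$ such that the points $\pm e_n$ are at mutual distance at least $1/2$. For each countable $\alpha$ we construct disjoint closed sets $A,B\subset B_X$ with $0\in A\cap K_\alpha(A,B)$.

For $\alpha=0$, take $A=\{0\}$ and $B=\emptyset$. For $\alpha>0$, choose ordinals $\alpha_n<\alpha$ with $\sup_n(\alpha_n+1)=\alpha$, and let $(A_n,B_n)$ be a pair constructed for $\alpha_n$. Put

$$A:=\{0\}\cup\bigcup_{n,\pm}\Big(\pm\frac{e_n}2+\frac{B_n}{16}\Big),\qquad B:=\bigcup_{n,\pm}\Big(\pm\frac{e_n}2+\frac{A_n}{16}\Big).$$

The pieces lie in uniformly separated balls, so $A$ and $B$ are closed and disjoint. Both points $\pm e_n/2$ belong to $B\cap K_{\alpha_n}(A,B)$. Their midpoint $0$ therefore belongs to $A\cap K_{\alpha_n}$ and to $\operatorname{co}(B\cap K_{\alpha_n})$. Thus $0\in K_{\alpha_n+1}$ for every $n$, and $0\in K_\alpha$.

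*Trees.* Take sequences as in Proposition 1(c), and a block of $2^N$ consecutive indices. For each interval $I$ obtained from the block by repeated halving, call $x_I:=|I|^{-1}\sum_{l\in I}x_l$ a *node of height* $\log_2|I|$. Then

$$\langle x_j^*,x_I\rangle=\frac{|\{l\in I:l\ge j\}|}{2|I|}.$$

If $I$ and $J$ are disjoint, this gives $\|x_I-x_J\|\ge1/2$. If $J\subsetneq I$, at least a quarter of $I$ lies on one side of $J$. Taking $j=\min J$ or $j=\max J+1$ accordingly gives $\|x_I-x_J\|\ge1/8$.

Consider pairwise disjoint trees of this kind, or translated dilates of them, of unbounded heights. Let $A$ consist of the nodes of even height and $B$ of the nodes of odd height. A node of positive height lies in one of these sets, and it is the midpoint of two nodes of the next lower height, which lie in the other. By induction, $K_k(A,B)$ contains all nodes of height at least $k$. Hence $K_k\ne\emptyset$ for every $k$.

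*Case* (c). Suppose that $X$ is not reflexive. Use the infinite sequences and the blocks $\{2^N,\dots,2^{N+1}-1\}$. Any point $z$ in the weak closure of the set of nodes lies in the closed span of $(x_l)$, so $\langle x_j^*,z\rangle\to0$. For large $j$, the set $\{x:\langle x_j^*,x\rangle<1/2\}$ is therefore a weak neighborhood of $z$, and it contains only finitely many nodes. Consequently every set of nodes is weakly closed. This applies in particular to $A$ and $B$.

*Case* (d). Suppose that $X$ is not superreflexive, and take a tree $\mathcal T_N\subset B_X$ of each height $N$. Since $\dim X=\infty$, we can replace $\mathcal T_N$ successively by $\frac12(e_N+\mathcal T_N)$, where $e_N$ is a unit vector at distance at least $1/2$ from the linear span of $\mathcal T_N$ and of the trees already placed. Different trees are now at distance at least $1/4$. Hence $\operatorname{dist}(A,B)\ge1/16$. ∎

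*Remark 3.* The same failures occur for Lagrangian relaxation with a single inequality constraint. With $f$ and $g$ as in (5.1), minimize $f$ over $B_X$ subject to $H:=2g+1\le0$. The optimal value is $0$, the points of $B$ are strictly feasible, and $f+\max\{H,0\}\ge0$. The Lagrangian $f+uH$ is at most $-1/2$ on $A$ if $0\le u\le1/2$, and on $B$ if $u\ge1/2$. By Lemma 2, the decomposition $(f+uH)_{u\ge0}$ has $\varphi_\alpha\le-1/2$ on $K_\alpha(A,B)$. So neither a Slater point nor an exact penalty removes the obstruction.

## 6. Nonconvex optimization problems. Farkas lemma, duality, and mixed-integer data.

Consider the problem

$$\text{(P)}\qquad\text{minimize }f(x)-h(x)\quad\text{over }x\in D\text{ with }H(x)\in-S.$$

Here $f\in\mathcal F(C)$, $h\in\Gamma(X)$, $D\subset C$, $H:C\to U$, and $S$ is a closed convex cone in a locally convex space $U$, with dual cone $S^+$. We take $T=S^+$ and either of two decompositions: the single term $f+i_D+u^*\circ H$, or the three terms $f$, $i_D$, and $u^*\circ H$. By the bipolar theorem, both give $p=f+i_D+i_{-S}\circ H$. The identity $\varphi_1=p^{**}$ is hypothesis (5.1) of [5] in the first case and hypothesis (5.2) of [5] in the second. Neither is assumed here.

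**COROLLARY 4.** *Assume that $C$ is compact, that $D$ is closed, and that $f$ and all $u^*\circ H$, $u^*\in S^+$, are lsc. For either decomposition the following hold.*

(a) (Farkas lemma) *One has $f\ge h$ on $D\cap H^{-1}(-S)$ if and only if $\langle x^*,\cdot\rangle-h^*(x^*)-\varepsilon$ is derivable for all $x^*\in\operatorname{dom}h^*$ and $\varepsilon>0$.*

(b) (optimality) *A feasible point $\bar x\in\operatorname{dom}f\cap\operatorname{dom}h$ is a global solution of* (P) *if and only if $\langle x^*,\cdot\rangle-h^*(x^*)+f(\bar x)-h(\bar x)-\varepsilon$ is derivable for all such $x^*$ and $\varepsilon$.*

(c) (duality) $\displaystyle\inf(\mathrm P)=\inf_{x^*\in\operatorname{dom}h^*}\ \sup_{k\ge1}\ \{h^*(x^*)-\varphi_k^*(x^*)\}$.

*Proof.* The data are bounded below, since they are lsc on a compact set. For (a) and (b), apply Theorem 1 to $h$ and to $h+f(\bar x)-h(\bar x)$. For (c), write $h=h^{**}$ and interchange two infima. This gives Toland's formula [20],

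$$\inf(p-h)=\inf_{x^*\in\operatorname{dom}h^*}\{h^*(x^*)-p^*(x^*)\},$$

and Corollary 1 completes the proof. ∎

*Remark 4.* Suppose that $X$ and $U$ are normed, that $D=C$, and that $f$ and $H$ are Lipschitz on $C$ with constants $L_f$ and $L_H$. Restrict the multipliers to $\|u^*\|\le\kappa$. Lemma 1 and Theorem 2 then give, for every $\kappa>0$ and without compactness,

$$\inf\varphi_k\ \ge\ \inf_C\{f+\kappa\operatorname{dist}(H(\cdot),-S)\}-(L_f+\kappa L_H)\frac{V_k(C)}k.$$

We finish with data that may be discontinuous. Call a function on $\mathbb R^n$ *piecewise polyhedral* if its epigraph is a finite union of polyhedra. This includes the value functions of mixed-integer linear programs with bounded variables, and the indicator functions of their feasible sets.

**THEOREM 5.** *Let $C\subset\mathbb R^n$ be a polytope, let $f_1,\dots,f_m\in\mathcal F(C)$ be piecewise polyhedral, and let $H_1,\dots,H_m:\mathbb R^n\to\mathbb R^d$ be continuous and piecewise affine, where $d\ge0$. Consider the decomposition $f_{u,i}=f_i+\langle u,H_i(\cdot)\rangle$, $u\in\mathbb R_+^d$, and assume that $p$ is proper.*

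(a) *There is $c\ge0$ such that $p^{**}-\varphi_k\le c/k$ on $\operatorname{dom}p^{**}$ for all $k\ge1$.*

(b) *If $p$ has a unique minimizer, there are $c\ge0$ and $\theta\in(0,1)$ such that $\inf p-\inf\varphi_k\le c\,\theta^k$ for all $k\ge1$.*

*Proof.* Put $H:=\sum_iH_i$, and write $H^+$ for its componentwise positive part. The function $p=\sum_if_i+i_{\{H\le0\}}$ is piecewise polyhedral. Let $h\le p$ be a finite maximum of affine functions. We first replace the data by continuous ones, using an exact penalty argument (compare [6]).

Let $Q$ be the set of pairs $(s,r)$ for which there are $x,y_1,\dots,y_m\in C$ with

$$\sum_i\|x-y_i\|_1+\|H^+(x)\|_1\le s,\qquad\sum_if_i(y_i)-h(x)\le r.$$

It is a finite union of polyhedra contained in some quadrant $[0,\infty)\times[-M,\infty)$, and $(0,r)\in Q$ implies $r\ge0$. These polyhedra have finitely many vertices, and their recession directions lie in $\mathbb R_+^2$. Hence $r+\kappa s\ge0$ on $Q$ for some $\kappa>0$. The functions

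$$g_i:=\inf_y\{f_i(y)+\kappa\|\cdot-y\|_1\}\le f_i$$

are continuous and piecewise affine, and they satisfy

$$p':=\sum_ig_i+\kappa\|H^+\|_1\ge h\quad\text{on }C.$$

Now $p'$ is the function associated with the decomposition $g_i+\langle u,H_i(\cdot)\rangle$ on $C$, where $u\in\{0,\kappa\}^d$. By Lemma 1, its iterates satisfy $\varphi'_k\le\varphi_k$. All the kinks of these finitely many functions lie in finitely many hyperplanes $\{\ell_j=0\}$. So adding a large multiple $\psi$ of $\sum_j|\ell_j|$ makes all of them convex. This remains true if we subtract any affine function from $\psi$, and in particular we may arrange that $\psi\le0$ on $C$. Theorem 3 then applies with $\rho_i=1$.

(a) The function $p^{**}$ is polyhedral, so we can choose $h\le p$ with $h=p^{**}$ on $\operatorname{dom}p^{**}$. Theorem 3(a) gives $\varphi_k\ge h+m\psi/k$ on $C$.

(b) Let $\bar x$ be the minimizer. For small $\sigma>0$, the function $h:=p(\bar x)+\sigma\|\cdot-\bar x\|_1$ minorizes $p$, as one checks at the vertices of the polyhedra that form $\operatorname{epi}p$. Carry out the construction above for this $h$. After subtracting an affine function, we may assume that $\psi$ attains its minimum at $\bar x$ and that $\psi\le0$ on $C$. Since $\psi$ is Lipschitz, for small $\mu>0$ we have

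$$p(\bar x)+\mu(\psi-\psi(\bar x))\le h\le p'\quad\text{on }C.$$

Theorem 3(b) now gives $\inf\varphi_k\ge p(\bar x)-e\,(m/(m+\mu))^{k-1}$. ∎

When $d=0$ and the $f_i$ are the weighted scenario value functions of a two-stage problem with bounded variables, Theorem 5 gives rates for the scaled cut closures of [21]. The order in (a) cannot be improved, and the uniqueness assumption in (b) cannot be dropped.

*Example 2.* Let $C=[-1,1]$, $d=0$, $f_1(x)=|x|$, and $f_2(x)=-|x|$, so that $p=0$ on $C$. We claim that

$$\varphi_k(x)=\frac{|x|-1}k\qquad\forall x\in C,\ \forall k\ge1.$$

The inequality "$\ge$" is Theorem 3(a) with $\psi=|\cdot|-1$, $\rho_1=0$, and $\rho_2=1$. Equality is clear for $k=1$. Suppose that it holds for $k$, and evaluate the two biconjugates in (2.2) at $0$. The first equals $-\lambda_1/k$. The second is at most $-\max\{\lambda_2/k,\lambda_0\}$, as one sees by using the point $0$ or the pair $\pm1$ in (2.1). Moreover,

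$$\frac{\lambda_1}k+\max\Big\{\frac{\lambda_2}k,\lambda_0\Big\}\ge\frac{\lambda_1}k+\frac{\lambda_2+\lambda_0}{k+1}\ge\frac1{k+1}.$$

Thus $\varphi_{k+1}(0)\le-1/(k+1)$. Since $\varphi_{k+1}$ is convex and $\varphi_{k+1}(\pm1)\le0$, the claim follows.
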